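# Convergence Rate of Gibbs Imputation for the Heavy-Tailed AR Model with Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Missing values in an autoregressive (AR) series with Student's $t$ innovations are commonly imputed by a Gibbs sampler that alternates gamma and Gaussian draws. A sweep is cheap, but the number of sweeps needed, and its dependence on the observed data, appear to be unknown. In this paper, we determine the spectral gap of this sampler for the AR(1) model with $\nu>2$ degrees of freedom. Our upper and lower bounds match up to constants that depend only on $\nu$, for every block length, every nonzero AR coefficient and all observed values. Up to a logarithmic factor, which is absent away from the unit root, the gap is of the order of the $p$-value of the forecast error across the missing block. As a result, the relaxation time grows linearly with the number of missing blocks even when the model is correct. We then add one Metropolis step of linear cost to each sweep, and prove that the relaxation time becomes bounded by a constant depending only on $\nu$.

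**Index Terms:** AR model, heavy tails, missing values, Gibbs sampling, spectral gap, metastability.

## I. Introduction

Time series from finance, sensing and biology often have both heavy tails and missing values. A standard model for them is

$$y_t=\varphi_0+\varphi_1y_{t-1}+\varepsilon_t,\qquad \varepsilon_t\overset{i.i.d.}{\sim}t(0,\sigma^2,\nu).\tag{1}$$

Estimation and multiple imputation both need samples from the conditional law of the missing values, which is not of a standard form.

Liu, Kumar and Palomar [1] obtained such samples by writing each innovation as a Gaussian variable with a gamma-distributed precision, and updating the precisions and the missing values in turn. This Gibbs sampler drives their stochastic expectation maximization (EM) algorithm. It has since been extended to vector models [2]; see [3] for a survey. The analysis in [1] takes $\nu>2$ and assumes that the chain stays in a compact set. It gives no rate. We ask how fast the actual sampler converges, and which feature of the data sets its speed.

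Related samplers have received much attention. Conditions for geometric ergodicity in heavy-tailed regression are given in [4], [5] and, with missing responses, in [6]. Recent work treats trace-class properties [7] and mixed models [8]. The effect of tails on the stability of Gibbs samplers is classified in [9]. These results concern the type of convergence for a fixed data set, and do not give the order of the gap as the data and the dimension vary. Closest in spirit is [10], which studies the exit time of the Zig-Zag process from a mode created by an extreme observation in a one-dimensional location model.

A missing block consists of heavy-tailed variables conditioned on their sum. A large sum is produced either collectively or by one big jump [11], [12]. A different Gibbs sampler, for a sum conditioned to exceed a threshold, is shown in [13] to be uniformly ergodic for each number of summands. The slow motion of a big jump between sites is familiar from zero-range processes [14], and that picture guides our analysis.

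In this paper, we find the exact order of the spectral gap of the sampler of [1], uniformly in everything except $\nu$ and with no compactness assumption. To our knowledge, no matching bounds were available even for a single missing value. We identify the gap with a $p$-value, deduce the relaxation time for a whole series, and remove the slowdown by a small change to the algorithm.

Section II formulates the problem, and Section III introduces the comparison tools. The convergence rate is given in Section IV and the modified sampler in Section V. Section VI concludes. The longer proofs are in the appendices.

## II. Problem Formulation

We fix the parameters of (1), with $\nu>2$ and $\varphi_1\ne0$, and assume that the first and last samples are observed. Write $\varepsilon_t\mid\tau_t\sim\mathcal N(0,\sigma^2/\tau_t)$ with $\tau_t\sim \mathrm{Gamma}(\nu/2,\nu/2)$. A sweep draws all $\tau_t$ given the completed series, and then all missing values given the $\tau_t$. Both conditional laws factor over the missing blocks [1, Lemmas 1 and 2], and a weight between two observed samples is redrawn from a fixed law. The sampler is therefore a product of independent block samplers.

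Consider a block in which $y_t$ and $y_{t+N}$ are observed and the $N-1\ge1$ samples between them are missing. For $1\le i\le N$, put

$$X_i=\varphi_1^{N-i}\varepsilon_{t+i},\qquad W_i=\frac{\sigma^2\varphi_1^{2(N-i)}}{\tau_{t+i}},\qquad b_i=\sqrt\nu\,\sigma|\varphi_1|^{N-i}.\tag{2}$$

Imputing the block is the same as sampling $X$ subject to

$$\sum_iX_i=\Delta:=y_{t+N}-\varphi_1^Ny_t-\varphi_0\sum_{l=0}^{N-1}\varphi_1^l,\tag{3}$$

where $\Delta$ is the forecast error across the block.

We write $\mathsf P$ and $\mathsf E$ for the *prior*, that is, the law before conditioning on (3). Under it, the pairs $(X_i,W_i)$ are independent, $W_i\sim b_i^2/\chi^2_\nu$, and $X_i\mid W_i\sim\mathcal N(0,W_i)$. The densities of $W_i$ and $X_i$ are

$$c_\nu b_i^\nu w^{-\nu/2-1}e^{-b_i^2/(2w)}\quad\text{and}\quad h_i(x)=c_\nu' b_i^\nu(b_i^2+x^2)^{-(\nu+1)/2}.\tag{4}$$

Let $V=\sum_iW_i$, $V_A=\sum_{i\in A}W_i$ and $V_{-j}=V-W_j$. In these variables, a sweep has two steps.

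**(S1)** Set $W_i=(b_i^2+X_i^2)/G_i$, with independent $G_i\sim\chi^2_{\nu+1}$.

**(S2)** Set $X=\xi+(\Delta-\sum_i\xi_i)W/V$, with independent $\xi_i\sim\mathcal N(0,W_i)$.

The forecast variance is $B=\mathsf EV=\sum_ib_i^2/(\nu-2)$. The rate will be expressed through

$$z=\frac{|\Delta|}{\sqrt B},\qquad \beta=\frac{\sum_ib_i^\nu}{(\sum_ib_i^2)^{\nu/2}}\in(0,1],\qquad p=\mathsf P\Big(\Big|\sum_iX_i\Big|\ge|\Delta|\Big).\tag{5}$$

Thus $z$ is the standardized forecast error and $p$ is its two-sided $p$-value.

Throughout, $c$ and $C$ are positive constants that depend only on $\nu$ and may change from line to line. We write $r\asymp s$ for $cs\le r\le Cs$. The variables $Z\sim\mathcal N(0,1)$ and $G\sim\chi^2_{\nu+1}$ are independent of everything else.

## III. The Spectral Gap and Comparison Tools

Let $f_v$ be the $\mathcal N(0,v)$ density and $\psi(v)=f_v(\Delta)$. The posterior of $W$ is proportional to the measure $m(\mathrm dw)=\psi(V)\mathsf P(\mathrm dw)$. We put $\|g\|_F^2=\int_Fg^2\,\mathrm dm$, and omit $F$ for the whole space.

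The kernel $\Pi$ of the $W$-chain is reversible and positive semidefinite. Its Dirichlet form is

$$\mathcal E(g)=\frac12\iint(g(w)-g(w'))^2m(\mathrm dw)\Pi(w,\mathrm dw')=\int_{\sum x_i=\Delta}\operatorname{Var}(g\mid X=x)\prod_ih_i(x_i)\,\mathrm dx,\tag{6}$$

where $\mathrm dx$ is Lebesgue measure in any $N-1$ of the coordinates. The spectral gap is

$$\gamma=\inf_g\frac{\mathcal E(g)}{\min_a\|g-a\|^2}\le1,\tag{7}$$

and it suffices to consider bounded $g$. The number $1-\gamma$ is the squared maximal correlation of $X$ and $W$ under the posterior. It is also the $L^2$ convergence rate of the imputed values [15]. We call $1/\gamma$ the relaxation time.

The first lemma discards regions that the chain leaves quickly. Part (i) is a discrete version of a standard Lyapunov argument [16].

**Lemma 1.** *The following hold for any kernel $\Pi$ that is reversible for a finite measure $m$.*

*(i) If $U>0$ and $\Pi U\le(1-\delta)U$ on $F$, then $\|g\|_F^2\le(4/\delta)(\mathcal E(g)+\|g\|_{F^c}^2)$.*

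*(ii) If $\Pi(w,F')\ge\delta$ for all $w\in F$, then $\|g\|_F^2\le(4/\delta)(\mathcal E(g)+\|g\|_{F'}^2)$.*

The second lemma is the source of uniformity in $N$. It compares one sweep with redrawing any number of coordinates from the prior. Let $W'$ be an independent prior copy of $W$, and let $W^A$ equal $W'$ on $A$ and $W$ elsewhere.

**Lemma 2.** *Let $R>0$. For every proper subset $A$ of the indices,*

$$\mathsf E\Big[(g(W)-g(W^A))^2f_{V_{A^c}}(\max\{|\Delta|,R\})\,e^{-C(V_A+V_A')/R^2}\Big]\le C\mathcal E(g).\tag{8}$$

*Let $\mathcal E_j(g)$ be the part of the last integral in (6) over $\{|x_j-\Delta|<R,\ \max_{i\ne j}|x_i|<R\}$. Then*

$$\min_a\mathsf E\Big[(g-a)^2f_{W_j}(|\Delta|+R)\,e^{-CV_{-j}/R^2}\Big]\le C\mathcal E_j(g).\tag{9}$$

*Proof:* Both lemmas are proved in Appendix A. ∎

## IV. Convergence Rate for the Student's $t$ AR Model

### A. One Block

**Theorem 1.** *For all $N\ge2$, $b_1,\dots,b_N>0$ and $\Delta\in\mathbb R$,*

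$$\gamma\asymp\beta(1+z)^{-\nu}+(1+z)^{2\nu+1}e^{-z^2/2}.\tag{10}$$

*Proof:* The lower bound is proved in Appendix B and the upper bound in Appendix C. ∎

The two terms have a simple meaning. For large $z$, the sampler can become trapped in a state where one innovation carries nearly all of $\Delta$. It escapes when a second large innovation appears and takes over, which gives the first term. It also escapes when the large innovation dissolves into the others, which gives the second.

**Corollary 1.** *In the same setting,*

$$cp\le\gamma\le Cp\,\min\{1/\beta,\ \log^{\nu+1}(e/p)\}.\tag{11}$$

*Proof:* This is proved in Appendix C. ∎

### B. The Whole Series

Suppose that there are $D$ missing blocks. Let $\gamma_d,\beta_d,p_d$ be the quantities of block $d$, and put $\bar\beta=D^{-1}\sum_d\beta_d$. The full sampler is a product chain, so its relaxation time is $t_{\rm rel}=\max_d1/\gamma_d$.

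**Theorem 2.** *Let the data follow (1), let the missing positions be fixed, and run the sampler at the true parameters. Then, for all $x>0$,*

$$\Pr(t_{\rm rel}\ge xD)\le C/x,\qquad \Pr(t_{\rm rel}\le D/x)\le e^{-c\bar\beta x}.\tag{12}$$

*Proof:* Different blocks involve disjoint sets of innovations, so the $p_d$ are independent and uniform on $(0,1)$. By (11), the first event forces $p_d\le C/(xD)$ for some $d$, and a union bound applies. The second event forces $p_d\ge c\beta_dx/D$ for every $d$, which has probability at most $\prod_de^{-c\beta_dx/D}$. ∎

### C. Particular Cases

If $|\varphi_1|\ne1$, then $\beta\ge(1-\min\{\varphi_1^2,\varphi_1^{-2}\})^{\nu/2}$ for every block length. Hence $\gamma$ is of order $p$, and $t_{\rm rel}$ is of order $D$ in probability for every missing pattern. The exponent of $D$ does not depend on $\nu$. With Gaussian innovations, by contrast, one sweep is exact.

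For a random walk, $\beta=N^{1-\nu/2}$. The two terms in (10) cross at $z^2\sim(\nu-2)\log N$, the classical big-jump threshold [11]. Letting $N\to\infty$ at a fixed large $z$ gives $p\asymp z^{-1}e^{-z^2/2}$ and $\gamma\asymp z^{2\nu+2}p$. The logarithmic factor in (11) is therefore attained.

Suppose that interior samples of a series of length $T$ are deleted independently with a fixed probability in $(0,1)$. Then $D$ is of order $T$, and a positive fraction of the blocks have $N=2$ and thus $\beta\ge2^{1-\nu/2}$. So $t_{\rm rel}$ is of order $T$ in probability for every $\varphi_1\ne0$.

## V. A Sampler with Bounded Relaxation Time

Both escape routes can be opened by one independence Metropolis step. The proposal is a defensive mixture [18] of the prior and the usual importance sampler for a union of rare events [19]. Let $r_j=\mathsf P(W_j\ge\Delta^2)$. The proposal has the following density relative to the prior:

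$$\rho(W)=\frac12+\frac{\#\{j:W_j\ge\Delta^2\}}{2\sum_jr_j}.\tag{13}$$

**Algorithm 1: Modified sweep for one block**

1. Draw $W$ by (S1).
2. Draw $W'$ from the prior. With probability $1/2$, choose $j$ with probability proportional to $r_j$, and redraw $W_j'$ from its prior conditioned on $W_j'\ge\Delta^2$.
3. Replace $W$ by $W'$ with probability $\min\{1,\ \psi(V')\rho(W)/(\psi(V)\rho(W'))\}$.
4. Draw $X$ by (S2).

The added steps need $O(N)$ gamma draws and distribution function evaluations, and have no tuning parameter. They preserve the posterior of $W$, so the sweep preserves the joint posterior.

**Theorem 3.** *The chain of imputed values generated by Algorithm 1 is reversible and positive semidefinite, and its spectral gap is at least $c$. Applied to all blocks, the algorithm has relaxation time at most $C$, for every data set and every missing pattern.*

*Proof:* The proof is in Appendix D. ∎

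## VI. Conclusions

We have determined the order of the spectral gap of Gibbs imputation for the Student's $t$ AR(1) model. The gap is governed by the least likely forecast error across a missing block, and one additional Metropolis step removes this dependence.

The results concern the sampler at fixed parameters. They do not imply that stochastic EM needs of order $D$ iterations to give a useful estimate, since only a few blocks are that slow. We have not optimized the constants or run simulations, and we do not treat $\nu\le2$ or higher-order models.

## Appendix A: Proof for Lemmas 1 and 2

### A. Proof for Lemma 1

For (i), let $g_1=g1_F$. Reversibility and the inequality

$$2|g_1(w)g_1(w')|\le g_1(w)^2\frac{U(w')}{U(w)}+g_1(w')^2\frac{U(w)}{U(w')}$$

give $\langle g_1,\Pi g_1\rangle\le(1-\delta)\|g_1\|^2$. Hence

$$\delta\|g\|_F^2\le\mathcal E(g_1)\le2\mathcal E(g)+2\mathcal E(g-g_1)\le2\mathcal E(g)+4\|g\|_{F^c}^2.$$

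For (ii), integrate $g(w)^2\le2(g(w)-g(w'))^2+2g(w')^2$ over $F\times F'$ against $m(\mathrm dw)\Pi(w,\mathrm dw')$. ∎

### B. Proof for Lemma 2

*Random signs.* Let $u(x)=\cos(\pi x/(2R))1_{\{|x|<R\}}$. Since $u$ dominates this cosine on $[-2R,2R]$, we have $u(s+x)+u(s-x)\ge2u(s)u(x)$ for all real $s,x$. By induction, for independent uniform signs,

$$\Pr\Big(\Big|\sum_i\pm x_i\Big|<R\Big)\ge\mathsf E\,u\Big(\sum_i\pm x_i\Big)\ge\prod_iu(x_i).\tag{14}$$

*One coordinate.* Reweight the prior of one pair $(X,W)$ by $u(X)$, and consider the two-step Gibbs chain on $X$ for this law. The law of $W$ given $X$ is unchanged. The conditional second moment of $X$ given $W$ is at most $W$, because $u$ is nonincreasing in $|x|$. For $U=b^2+x^2$, the mean of $U$ after one step is thus at most $b^2+U/(\nu-1)$. This is at most $(1-c)U$ outside a set $K=\{|x|\le Cb\}$.

For $x\in K$, the law of $W$ given $x$ dominates $c$ times the uniform law on $[b^2,2b^2]$. The Dirichlet form of a function $\phi$ is the mean of $(\phi(X)-\bar\phi(W))^2$, where $\bar\phi(W)$ is the conditional mean of $\phi(X)$. By Jensen's inequality, it is at least $c\|\phi-a\|_K^2$, where $a$ is the average of $\bar\phi$ over $[b^2,2b^2]$. Lemma 1(i) now gives a gap of at least $c$, uniformly in $b$ and $R$. Equivalently, the maximal correlation of the pair is at most $1-c$.

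*Many coordinates.* The maximal correlation of a family of independent pairs is the largest of the individual maximal correlations [20]. Also, $\mathsf Eu(\sqrt wZ)\ge e^{-Cw/R^2}$. For small $w/R^2$ this follows from $u(x)\ge1-\pi^2x^2/(8R^2)$, and otherwise the mean is at least $cR/\sqrt w$. For any function $g$ of $W_A$, we therefore have

$$\mathsf E\Big[\operatorname{Var}(g\mid X_A)\prod_{i\in A}u(X_i)\Big]\ge c\min_a\mathsf E\big[(g-a)^2e^{-CV_A/R^2}\big].\tag{15}$$

This remains true if $g$ depends on one more independent variable of any law, since that variable can be paired with a constant.

*Proof of (8).* Put $v=V_{A^c}$ and $S=\sum_{i\in A}X_i$. Further conditioning lowers the mean conditional variance. The function $e=\operatorname{Var}(g\mid X,W_{A^c})$ depends only on $(X_A,W_{A^c})$, and is even in each $X_i$. The unnormalized posterior of these variables is their prior weighted by $f_v(\Delta-S)$.

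If $|S|<R$ and $S\Delta\ge0$, then $|\Delta-S|\le\max\{|\Delta|,R\}$. Averaging over signs with (14) gives

$$\mathcal E(g)\ge\mathsf E[e\,f_v(\Delta-S)]\ge\tfrac12\mathsf E\Big[e\,f_v(\max\{|\Delta|,R\})\prod_{i\in A}u(X_i)\Big].$$

Apply (15) given $W_{A^c}$, and use $(g(W)-g(W^A))^2\le2(g(W)-a)^2+2(g(W^A)-a)^2$.

*Proof of (9).* By Bayes' formula,

$$h_j(x_j)\operatorname{Var}(g\mid X=x)=\min_a\mathsf E\big[(g-a)^2f_{W_j}(x_j)\mid X_{-j}=x_{-j}\big].$$

On the region defining $\mathcal E_j$, replacing $x_j$ by $|\Delta|+R$ lowers the right side. The result is even in each $x_i$, $i\ne j$. Integrate over these coordinates and use (14). Then apply (15), taking as the extra variable $W_j$ with its prior weighted by $f_{W_j}(|\Delta|+R)$. ∎

## Appendix B: Proof for the Lower Bound in Theorem 1

Fix a bounded $g$ and write $\mathcal E=\mathcal E(g)$. Under (S2), $X_i$ is Gaussian with mean $\Delta W_i/V$ and variance $W_i(1-W_i/V)$. We have $\mathsf E(1/G)=1/(\nu-1)$ and $\sum_Ab_i^2/G_i\ge(\sum_Ab_i^2)^2/\sum_Ab_i^2G_i$. Hence

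$$\Pi V\le\frac{(\nu-2)B+V+\Delta^2\max_iW_i/V}{\nu-1},\qquad \Pi(1/V_A)\le\frac{\nu+1}{\sum_Ab_i^2}.\tag{16}$$

We distinguish $z\le z_0$ from $z>z_0$. The large constant $z_0=z_0(\nu)$ is chosen after all the constants used in the second case.

### A. Bounded Forecast Errors

Let $z\le z_0$, and scale so that $B=1$. We show that $\gamma\ge c$. By (16) and Lemma 1(i) with $U=V$, there is a constant $M_0$ such that, for every $a$,

$$\|g-a\|^2\le C(\mathcal E+\|g-a\|_{\{V\le M_0\}}^2).$$

If some $b_j^2$ is at least a third of $\sum_ib_i^2$, let $F'=\{W_j\ge c,\ V\le C\}$. Otherwise, choose $A$ so that $A$ and $A^c$ each carry at least a third of this sum, and let $F'=\{V_A,V_{A^c}\in[c,C]\}$. By (16) and Markov's inequality, the constants can be chosen so that $\Pi(w,F')\ge1/2$ on $\{V\le M_0\}$. The same moment bounds under the prior give $\mathsf P(F')\ge1/2$.

By Lemma 1(ii), it remains to show that $\min_a\|g-a\|_{F'}^2\le C\mathcal E$. Note that $\psi(V)\le C$ on $F'$. In the first case, the claim follows from (9) with $R=1$. In the second, $W,W'\in F'$ implies $W^A\in F'$. Applying (8) with $R=1$ to $A$ and to $A^c$ gives $\mathsf E[(g(W)-g(W'))^2;W,W'\in F']\le C\mathcal E$, which proves the claim.

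### B. Decomposition for Large Forecast Errors

From now on $z>z_0$. We scale and reflect so that $\Delta=1$, and hence $B=z^{-2}$. Put

$$q_j=b_j^\nu,\qquad q=\sum_jq_j\asymp\beta z^{-\nu},\qquad \Lambda=B^{-\nu}\psi(B)\asymp z^{2\nu+1}e^{-z^2/2}.\tag{17}$$

Theorem 1 asserts that $\gamma\asymp q+\Lambda$. The function $\psi$ is bounded, and increasing on $(0,1]$. It satisfies $\psi(v)\asymp\psi(v')$ when $v\asymp B$ and $|v-v'|\le CB^2$.

Fix $\alpha\in(1,2]$ with $\alpha<\nu/2$, and let $\kappa=(\alpha-1)/(\nu/2-1)$. Hölder's inequality gives

$$\omega:=\Big(\sum_ib_i^{2\alpha}\Big)^{1/\alpha}\le CB\beta^{\kappa/\alpha}.\tag{18}$$

The function

$$r\mapsto\mathsf E(Z^2/G)^r=\frac{\Gamma(r+\frac12)\Gamma(\frac{\nu+1}2-r)}{\Gamma(\frac12)\Gamma(\frac{\nu+1}2)}$$

is strictly convex, and equals $1$ at $r=0$ and $r=\nu/2$. It is therefore below $1$ at $r=\alpha$. So we can fix $\eta\in(0,1/7]$ with

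$$1+\eta<\nu-1,\qquad \lambda:=\|1/G\|_{L^\alpha}\big(\|Z\|_{L^{2\alpha}}+\sqrt\eta\big)^2<1.$$

Up to a null set, the state space is partitioned into

$$\Omega_0=\{\max_iW_i<\eta V^2\},\qquad \Omega_j=\{W_j>\max_{i\ne j}W_i,\ W_j\ge\eta V^2\},\quad 1\le j\le N.$$

For $R=1/2$, the regions defining the $\mathcal E_j$ are disjoint. By (9), there are numbers $a_j$ such that

$$\sum_j\mathsf E\big[(g-a_j)^2f_{W_j}(3/2)e^{-CV_{-j}}\big]\le C\mathcal E.\tag{19}$$

We also need the motion of a single coordinate. Fix $j$ and $W_{-j}$, and put $v=V_{-j}$ and $s_0=\max_{i\ne j}W_i$. Let $\Pi_j$ move $w$ to $w'=(b_j^2+x^2)/G$, where

$$x\sim\mathcal N\Big(\frac w{v+w},\frac{vw}{v+w}\Big).$$

This kernel is reversible for $m_j(\mathrm dw)=\psi(v+w)\mathsf P(W_j\in\mathrm dw)$. Viewing $g$ as a function of its $j$-th coordinate, we have

$$\sum_j\mathsf E\mathcal D_j\le\mathcal E,\qquad \mathcal D_j:=\frac12\iint_{w,w'>s_0}(g(w)-g(w'))^2m_j(\mathrm dw)\Pi_j(w,\mathrm dw').\tag{20}$$

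To see this, condition the variance in (6) also on the index $J$ of the largest $W_i$ and on $W_{-J}$. For a subprobability measure $\mu$, we have $\min_a\int(g-a)^2\mathrm d\mu\ge\frac12\iint(g(w)-g(w'))^2\mathrm d\mu\,\mathrm d\mu$. Apply this to the law of $W_j$ given $X_j$, restricted to $(s_0,\infty)$. Integrating $X_j$ against $h_j(x)f_v(1-x)\,\mathrm dx$ gives (20).

**Lemma 3.** *We have $m(\Omega_j)\le Cq_j$ and $\sum_{j\ge1}\|g-a_j\|_{\Omega_j}^2\le C\mathcal E$.*

*Proof:* On $\Omega_j$, $\psi(V)\le C\min\{1,V^{2\nu}\}\le C\min\{1,W_j^\nu\}$. The first claim follows from (4).

For the second, fix $W_{-j}$ and let $s=\max\{s_0,\eta v^2\}$. Restrict $\Pi_j$ to $(s,\infty)$ by rejecting moves that leave this interval. The restricted chain is reversible, and its Dirichlet form is at most $\mathcal D_j$. Take $U(w)=\max\{w,Lv^2\}^{-1/4}$, with a large constant $L$. As $U$ is nonincreasing, rejections only lower its mean. We check that $\Pi_jU\le(1-c)U$ for $s<w<w_*$, where $w_*\le1$ is a small constant.

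Suppose that $w\ge Lv^2$. A Gaussian variable $x$ with mean $\mu>0$ has density at most $C/\mu$ on $[-\mu/2,\mu/2]$, so $\mathsf E|x|^{-1/2}\le C\mu^{-1/2}$. Since $U(w')\le(G/x^2)^{1/4}$, suitable $L$ and $w_*$ give

$$\frac{\Pi_jU(w)}{U(w)}\le C\Big(\frac{(v+w)^2}{w}\Big)^{1/4}\le C(2/L+2w_*)^{1/4}\le\frac12.$$

Suppose that $w<Lv^2$. Then $U(w)=\sup U$, and $\mathsf Ex^2\ge w/4\ge\eta v^2/4$. With probability at least $c$ we have $w'\ge16Lv^2$, and then $U(w')\le U(w)/2$.

Lemma 1(i) now yields

$$\int_{w>s}(g-a_j)^2\mathrm dm_j\le C\mathcal D_j+C\int_{w\ge w_*}(g-a_j)^2\mathrm dm_j.$$

On $\Omega_j$ we have $W_j>s$ and $v\le1/\eta$. For $w\ge w_*$ we have $\psi(v+w)\le Cf_w(3/2)$. Integrate over $\{v\le1/\eta\}$, sum over $j$, and use (19) and (20). ∎

For a large constant $M$, define

$$\Omega_*=\Omega_0\cap\{B/M\le V\le MB\},\qquad \mathcal C=\{|V-B|\le B^2,\ \max_iW_i\le B^6\}.$$

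**Lemma 4.** *For every $a$, the inequality*

$$\|g-a\|^2\le C\Big(\mathcal E+\|g-a\|_F^2+\sum_jq_j(a_j-a)^2\Big)\tag{21}$$

*holds with $F=\Omega_*$. If $\beta\le e^{-z}$, it also holds with $F=\mathcal C$. In that case $\mathcal C$, and each event*

$$\mathcal C_j=\{|V_{-j}-B|\le B^2/2,\ \max_{i\ne j}W_i\le B^7\},$$

*has prior probability at least $1/2$.*

*Proof:* By Lemmas 1(i) and 3, (21) follows once we find $U$ with $\Pi U\le(1-c)U$ on $\Omega_0\setminus F$.

For $F=\Omega_*$, take $U=V/B+B/V$. On $\Omega_0$, (16) gives $\Pi U\le\frac{1+\eta}{\nu-1}U+C$. Since $U>M$ on $\Omega_0\setminus\Omega_*$, a large $M$ suffices.

Now let $\beta\le e^{-z}$. By (18), $\omega$ is smaller than any fixed power of $B$ once $z_0$ is large. We use the von Bahr–Esseen inequality [21]: $\mathsf E|\sum Y_i|^\alpha\le2\sum\mathsf E|Y_i|^\alpha$ for independent centered $Y_i$. Put $H=(\sum_iW_i^\alpha)^{1/\alpha}$. Under the prior, $\mathsf E|V-B|+\mathsf EH\le C\omega$, which gives the probability claims.

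On $\Omega_0$, the variable $X_i$ of (S2) has mean at most $\sqrt{\eta W_i}$ and variance at most $W_i$. Jensen's and Minkowski's inequalities give

$$\Pi H\le\lambda H+C\omega.$$

Let $V^+$ be the value of $V$ after one step. Its mean given $X$ is $B+(\sum X_i^2-B)/(\nu-1)$. By [21], its expected distance from this mean, given $W$, is at most $C(H+\omega)$. Moreover, (S2) gives

$$\sum X_i^2-V=\Big(\sum\xi_i^2-V\Big)+\frac2V\Big(1-\sum\xi_i\Big)\sum\xi_iW_i+\Big(1-\sum\xi_i\Big)^2\frac{\sum W_i^2}{V^2}.$$

We bound the expected absolute values of the three terms given $W$.

- The first is at most $CH$, by [21].
- The second is at most $2((1+V)\sum W_i^3)^{1/2}/V\le CH$, because $(1+V)\max_iW_i\le2V^2$.
- The third equals $(1+V)\sum W_i^2/V^2$, which is at most $H+\min\{V,H/V\}\le H+B^3+B^{-3}H$.

Therefore

$$\Pi|V-B|\le|V-B|/(\nu-1)+CB^{-3}H+C\omega+B^3.$$

For $U=|V-B|+B^{-4}H$, it follows that $\Pi U\le(1-c)U+2B^3$ on $\Omega_0$. Outside $\mathcal C$ we have $U>B^2$, which absorbs the last term. ∎

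### C. Proof of $\gamma\ge cq$

Take $a=\sum_jq_ja_j/q$. For $i\ne j$, consider the event that $W_i,W_j\in[1,2]$ and the other coordinates sum to at most $1/2$. It has prior probability at least $cq_iq_j$. On it, the $i$-th and $j$-th weights in (19) are at least $c$. For fixed $j$, these events are disjoint in $i$. Hence (19) gives

$$q\sum_jq_j(a_j-a)^2=\frac12\sum_{i,j}q_iq_j(a_i-a_j)^2\le C\mathcal E.$$

It remains to control $g$ on $\Omega_*$. Let the random set $A$ contain each index independently with probability $B$. Put $v=V_{A^c}$ and $M'=M+\nu+4$, and define

$$\mathcal A_j=\{W\in\Omega_*,\ j\in A,\ V_{A\setminus\{j\}}\le4MB^2,\ V'_{A\setminus\{j\}}\le4B^2,\ W_j'\in[M'B,2M'B]\}.$$

For $W\in\Omega_*$, Markov's inequality and (4) give $\Pr(\mathcal A_j\mid W)\ge cB^{1-\nu/2}q_j\ge cq_j$.

On $\mathcal A_j$, the largest coordinate of $W^A$ is the $j$-th, and the coordinates sum to at most $3M'B$. Thus $W^A\in\Omega_j$, and the events $\mathcal A_j$ are disjoint. Also $W_j\le M^2B^2$, so $V-v\le CB^2$ and $\psi(v)\ge c\psi(V)$. Finally, $\psi(v)$ is at most the value of $\psi$ at the sum of $W^A$, and $W^A$ has the prior law. These facts give

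$$\sum_jq_j\|g-a_j\|_{\Omega_*}^2\le C\,\mathsf E\Big[(g(W)-g(W^A))^2\psi(v);\bigcup_j\mathcal A_j\Big]+C\sum_j\|g-a_j\|_{\Omega_j}^2.$$

The right side is at most $C\mathcal E$, by (8) with $R=1$ and Lemma 3. The left side is at least $q\|g-a\|_{\Omega_*}^2$ by convexity. Now (21) gives $\gamma\ge cq$.

### D. Proof of $\gamma\ge c\Lambda$

We may assume that $q\le\Lambda$, which implies $\beta\le e^{-z}$. Take $a=\mathsf E[g\mid\mathcal C]$.

*Mixing within $\mathcal C$.* We use a path comparison in the manner of [17]. Assign the indices independently and uniformly to $\ell=\lceil1/B\rceil$ classes. Pass from $W$ to $W'$ by replacing one class at a time. Given the classes, each step has the law of a pair $(W,W^A)$. Let $v_k$ be the sum of the coordinates that do not change at step $k$.

For fixed $W,W'\in\mathcal C$, the variable $v_k$ has mean at least $B-2B^2$ and variance at most $4B^7$. By Chebyshev's inequality, all the $v_k$ lie in $[B-3B^2,4B]$ with probability at least $1-4\ell B^3\ge1/2$. On this event, each step has weight at least $c\psi(B)$ in (8) with $R=1$. The Cauchy–Schwarz inequality along the path gives

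$$\psi(B)\,\mathsf E[(g(W)-g(W'))^2;W,W'\in\mathcal C]\le C\ell^2\mathcal E.$$

Hence

$$\|g-a\|_{\mathcal C}^2\le CB^{-2}\mathcal E.\tag{22}$$

*Passing from $\mathcal C$ to $\Omega_j$.* Fix $W_{-j}$ satisfying $\mathcal C_j$. Let $w_k=2^kB^7$ and $I_k=[w_k,2w_k]$ for $0\le k\le n$, where $w_n\in[4B^2,8B^2)$. Then $W_j\in I_0$ implies $W\in\mathcal C$, and $W_j\in I_n$ implies $W\in\Omega_j$.

Since $b_j^2\le\omega\le B^7$, the density of $m_j$ on $I_k$ is of order $\psi(B)q_jw_k^{-\nu/2-1}$. For $w\in I_k$, the Gaussian variable in $\Pi_j$ has variance of order $w_k$ and mean at most $C\sqrt{w_k}$. Thus $\Pi_j(w,\cdot)$ has density at least $c/w_k$ on $I_{k+1}$. If $\bar g_k$ is the Lebesgue average of $g$ over $I_k$, it follows that

$$\psi(B)q_j\sum_{k<n}w_k^{-\nu/2}(\bar g_{k+1}-\bar g_k)^2\le C\mathcal D_j.$$

As $\sum_kw_k^{\nu/2}\le CB^\nu$, the Cauchy–Schwarz inequality gives $\Lambda q_j(\bar g_n-\bar g_0)^2\le C\mathcal D_j$. Furthermore, $m_j(I_n)\asymp\Lambda q_j$ and $m_j(I_0)\asymp B^{-5\nu/2}\Lambda q_j$. Therefore

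$$\Lambda q_j(a_j-a)^2\le C\Big(\mathcal D_j+\int_{I_n}(g-a_j)^2\mathrm dm_j+B^2\int_{I_0}(g-a)^2\mathrm dm_j\Big).$$

Integrate over $\mathcal C_j$ and sum over $j$. The events $\mathcal C_j\cap\{W_j\in I_0\}$ are subsets of $\mathcal C$, disjoint up to null sets. So (20), Lemma 3 and (22) give $\Lambda\sum_jq_j(a_j-a)^2\le C\mathcal E$. Since $B^{-2}\le C/\Lambda$, (21) and (22) yield $\gamma\ge c\Lambda$. ∎

## Appendix C: Proof for the Upper Bound and Corollary 1

For $z\le z_0$, the upper bound follows from $\gamma\le1$. For $z>z_0$, we keep the notation of Appendix B.

### A. A Tail Estimate

For an index set $I$, put

$$S=\sum_IX_i,\qquad Q=\sum_IX_i^2,\qquad Y=\max\{B,\max_I|X_i|\}.$$

Let $k=\max\{1/\kappa,3\nu+2\}$ and $\mathcal G=\{Y=B,\ Q\le B+kB^2\}$.

**Lemma 5.** *For every $I$ and $y\ge0$,*

$$\mathsf P(S\ge1-y,\ \mathcal G)\le Ce^{2y/B}B^{\nu+1}\Lambda,\tag{23}$$

$$\mathsf E[Y^{-\nu-1};\ S\ge1/2,\ \mathcal G^c]\le Cq.\tag{24}$$

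*Proof:* We have $B^{\nu+1}\Lambda\asymp z^{-1}e^{-z^2/2}$, so (23) is trivial for $y>1/2$. Pinelis' inequality [22] states that, for $r>0$ and a universal constant $C$,

$$\Pr\Big(\sum\pm x_i\ge r\Big)\le C\Pr\Big(Z\ge r\big/\sqrt{\textstyle\sum x_i^2}\Big).$$

For $y\le1/2$, apply it given the $|X_i|$. Mills' bound and $(1-y)^2/(B+kB^2)\ge(1-2y)/B-k$ then give (23).

For (24), we first recall the Fuk–Nagaev bound [11]. Let $\zeta=\sum_I\mathsf E|X_i|^{2\alpha}\le C\omega^\alpha$. Since $(e^r-1-r)/r^\alpha$ is increasing, for $r,s>0$ we have

$$\mathsf E[e^{rX_i^2};X_i^2\le s]\le1+r\mathsf EX_i^2+s^{-\alpha}(e^{rs}-1)\mathsf E|X_i|^{2\alpha}.$$

For $x>0$, apply Chernoff's bound with $s=x/k$ and $e^{rs}=1+xs^{\alpha-1}/\zeta$. Using (18), this gives

$$\mathsf P\big(Q>B+x,\ \max_IX_i^2\le x/k\big)\le\Big(\frac{e\zeta}{xs^{\alpha-1}}\Big)^k\le C\beta(B/x)^{\alpha k}.\tag{25}$$

Taking $x=kB^2$ and adding $\mathsf P(Y>B)\le CqB^{-\nu}$, we obtain $\mathsf P(\mathcal G^c)\le Cqz^C$.

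By Hoeffding's inequality for the signs, the left side of (24) is at most $\mathsf E[Y^{-\nu-1}e^{-1/(8Q)};\mathcal G^c]$. We split this into three parts.

1. The part $Q\le2\sqrt B$ contributes at most $Cqz^Ce^{-z/16}\le Cq$.
2. The part $Q>2\sqrt B$, $\max_IX_i^2\le Q/(4k)$ is covered by the events in (25) with $x=2^l\sqrt B$, $l\ge0$. It contributes at most $Cz^{2\nu+2}\beta z^{-k}\le Cq$.
3. On the remainder, the integrand is at most $\sum_I|X_i|^{-\nu-1}e^{-1/(32kX_i^2)}$. Its mean is at most $Cq$, by (4). ∎

### B. The Upper Bound

Let $b_j$ be the second entry when the $b_i$ are sorted in decreasing order. Take $g=1_F$, where

$$F=\{W_j>B^2,\ W_j>\max_{i\ne j}W_i\}.$$

The events $K_i=\{W_i\in[1,2],\ V_{-i}\le1/2\}$ have $m(K_i)\asymp q_i$. Thus $m(F)$ and $m(F^c)$ are both at least $cq_j$, and $\min_a\|g-a\|^2\ge cq_j$. It suffices to prove that $\mathcal E(g)\le Cq_j(q+\Lambda)$.

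We use (6) with $I=\{i:i\ne j\}$ and $x_j=1-S$. The conditional variance of $g$ is at most each of $\mathsf P(F\mid x)$ and $\mathsf P(F^c\mid x)$. Note that $\Pr(G<r)$ and $\Pr(G<rG')$ are at most $Cr^{(\nu+1)/2}$, where $G'$ is an independent copy of $G$.

*The region $|x_j|\le Y$.* By (S1), $\mathsf P(F\mid x)\le C((b_j^2+x_j^2)/Y^2)^{(\nu+1)/2}$. Multiplying by $h_j(x_j)$, we find that this region contributes at most

$$Cq_j\,\mathsf E[Y^{-\nu-1};S\ge1-Y].$$

On $\mathcal G$, the expectation is at most $C\Lambda$ by (23). On $\mathcal G^c\cap\{Y\le1/2\}$, it is at most $Cq$ by (24). On $\{Y>1/2\}$, it is at most $Cq$ by (4).

*The region $|x_j|>Y$.* Here (S1) gives

$$\mathsf P(F^c\mid x)\le Ce^{-x_j^2/(4B^2)}+C\sum_{i\ne j}\Big(\frac{b_i^2+x_i^2}{x_j^2}\Big)^{(\nu+1)/2}.$$

The exponential term contributes at most $Cq_j\mathsf E[Y^{-\nu-1}e^{-(1-S)^2/(4B^2)}]$. On $\mathcal G$, (23) bounds this expectation by $C\Lambda\sum_{l\ge0}e^{-l^2/4+2(l+1)}\le C\Lambda$. On $\mathcal G^c\cap\{S\ge1/2\}$, (24) bounds it by $Cq$. On $\{S<1/2\}$, it is at most $B^{-\nu-1}e^{-1/(16B^2)}\le C\Lambda$.

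For the $i$-th term of the sum, eliminate $x_i$ instead of $x_j$. The numerator cancels the $x_i$-dependence of $h_i(x_i)$. With $y=|x_j|$, the contribution is at most

$$Cq_iq_j\int_B^\infty y^{-2\nu-2}\,\mathsf P\Big(\sum_{l\ne i,j}X_l\ge1-2y,\ \max_{l\ne i,j}|X_l|\le y\Big)\mathrm dy.$$

For $B<y\le1/4$ and $r=1/(4y)$, symmetry gives $\mathsf E[e^{rX_l};|X_l|\le y]\le1+r^2\mathsf EX_l^2$. The probability is thus at most $e^{-r/2+r^2B}\le e^{-1/(16y)}$, and the integral is at most $C$. Summing over $i$ gives $Cq_jq$. This completes the proof of Theorem 1. ∎

### C. Proof for Corollary 1

If $z\le z_0$, then $\mathsf E(B/V)\le C$ gives $p\asymp1$, and the claim follows. Let $z>z_0$. Lemma 5 with all indices, together with $\mathsf P(Y>1)\le Cq$, gives

$$p\le C(q+B^{\nu+1}\Lambda)\le C\gamma.$$

Lévy's inequality for independent symmetric variables gives $p\ge\frac12\mathsf P(\max_i|X_i|>1)\ge cq$. Since $\Lambda\le Cz^{-\nu}\le Cq/\beta$, we obtain $\gamma\le Cp/\beta$.

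If $q\ge\Lambda$, then $\gamma\le Cp$. Otherwise $\mathsf P(\mathcal C)\ge1/2$, so

$$p\ge\Pr\big(Z\ge(B-B^2)^{-1/2}\big)\ge cB^{\nu+1}\Lambda.$$

Thus $\gamma\le Cpz^{2\nu+2}$. In this case $p\le C\Lambda$, which implies $z^2\le C\log(e/p)$. ∎

## Appendix D: Proof for Theorem 3

Let $\Pi'$ be the kernel of steps 2 and 3 of Algorithm 1. It is reversible for $m$, with Dirichlet form

$$\mathcal E'(g)=\tfrac12\mathsf E\big[(g(W)-g(W'))^2\min\{\psi(V)\rho(W'),\psi(V')\rho(W)\}\big].$$

It is also positive semidefinite, because $\min\{r,s\}$ is a positive semidefinite kernel on $(0,\infty)$ and rejections add a nonnegative diagonal term. We first show that

$$\min_a\|g-a\|^2\le C(\mathcal E(g)+\mathcal E'(g)).\tag{26}$$

For $z\le z_0$, this follows from Theorem 1. Let $z>z_0$, and put $K=\bigcup_jK_j$, with $K_j\subset\Omega_j$ as in Appendix C. We have $r_j\asymp q_j$ and $\mathsf P(K)\asymp q$. On $K$, $\psi\asymp1$ and $\rho\asymp1/q$. Restricting $W'$ to $K$ and using Jensen's inequality gives

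$$\mathsf E[(g-a)^2\min\{\psi(V),q\rho\}]\le C\mathcal E'(g),\qquad a=\mathsf E[g\mid K].\tag{27}$$

If $\beta\le e^{-z}$, restricting $W'$ to $\mathcal C$ gives in the same way

$$\mathsf E[(g-a)^2\min\{\psi(V),\psi(B)\rho\}]\le C\mathcal E'(g),\qquad a=\mathsf E[g\mid\mathcal C].\tag{28}$$

Recall that $\rho\ge1/2$. We distinguish three cases.

1. If $\beta>e^{-z}$, then $\psi(MB)\le Cq$. Use (27) and $F=\Omega_*$.
2. If $\beta\le e^{-z}$ and $\psi(B)\le q$, use (27) and $F=\mathcal C$.
3. If $\beta\le e^{-z}$ and $\psi(B)>q$, use (28) and $F=\mathcal C$.

In each case the minimum is at least $c\psi(V)$ on $F\cup K$, so $\|g-a\|_{F\cup K}^2\le C\mathcal E'(g)$. Moreover,

$$q_j(a_j-a)^2\le C\big(\|g-a_j\|_{K_j}^2+\|g-a\|_{K_j}^2\big).$$

Summing over $j$ and applying Lemmas 3 and 4 proves (26).

Finally, normalize $m$ to be a probability measure. Let $\phi(X)$ have posterior mean $0$ and variance $1$, and let $g(W)$ be its posterior conditional mean given $W$. The lag-one autocovariance of $\phi$ under Algorithm 1 is $\langle g,\Pi'g\rangle\ge0$. The associated bilinear form is symmetric, so the $X$-chain is reversible and positive semidefinite.

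The number $1-\|g\|^2$ is the posterior mean of $(\phi(X)-g(W))^2$, which is at least $\mathcal E(g)$ by (6). Hence (26) gives

$$1-\langle g,\Pi'g\rangle=1-\|g\|^2+\mathcal E'(g)\ge\tfrac12(1-\|g\|^2)+\tfrac12\big(\mathcal E(g)+\mathcal E'(g)\big)\ge c.$$

The statement for the whole series follows because the gap of a product of positive semidefinite chains is the smallest of their gaps. ∎
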